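# Geometric convex hull proofs with few intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuckerberg (2016) certifies that a point lies in the convex hull of a set of 0/1 vectors by drawing one set for each of the $n$ variables. On the real line, a set can require $n/4$ intervals. We bound the number of intervals, for any set of 0/1 vectors, in terms of the distances between nested faces of its convex hull. We then show that $O(\sqrt n\log^3 n)$ intervals per set suffice for every totally unimodular formulation, which is best possible up to the logarithmic factor. For the intersection of two matroids representable over a common field, $O(n^{2/3}\log^{5/3}n)$ intervals suffice.

*Keywords:* Integer programming; Proof by picture; Convex hull; Total unimodularity; Matroid intersection

## 1. Introduction

Zuckerberg [18, Theorem 7] showed that $x$ lies in the convex hull of $\mathcal F\subseteq\{0,1\}^n$ if some probability space contains sets $S_1,\dots,S_n$, of measures $x_1,\dots,x_n$, whose membership pattern almost surely belongs to $\mathcal F$. This is the basis of his "proof by picture" method. Gupte et al. [8, Theorem 4] showed that the condition is also necessary, with each $S_i$ a finite union of subintervals of $[0,1)$. Bärmann and Schneider [2] carried the method beyond 0/1 sets.

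These criteria leave open how complicated a picture has to be. Carathéodory's theorem gives $n/2+1$ intervals per set. Reordering the pieces, as Gavoille and Peleg [7] do for interval routing, gives $n/4+o(n)$. For rational points in the independent set polytope of a single matroid, two intervals suffice by a theorem of van den Heuvel and Thomassé [9]. We know of no published sublinear bound for linear matroid intersection or for totally unimodular systems.

We will show that the criterion remains necessary and sufficient when each set is limited to $K$ intervals, for the following values of $K$.

* For every $\mathcal F$, we may take $K=O((\beta(\mathcal F)+1)\log n)$, where $\beta(\mathcal F)$ is the greatest weighted length of a chain of faces (Theorem 4). For affinely independent $\mathcal F$ this is optimal up to a factor $O(\log^2n)$.
* For the common bases or common independent sets of two matroids representable over a common field, we may take $K=O(n^{2/3}\log^{5/3}n)$ (Theorem 10).
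* For a totally unimodular system with any number of constraints, we may take $K=O(\sqrt n\log^3n)$ (Theorem 13).

Both of the last two classes contain sets that need $\Omega(\sqrt n)$ intervals. This settles the exponent for totally unimodular systems, and leaves a gap for matroid intersection. Stable sets of perfect graphs can already need $\Omega(n)$ intervals.

## 2. Pictures on the line and chains of faces

Throughout, $n\ge2$, the set $\mathcal F\subseteq\{0,1\}^n$ is nonempty, and implied constants are absolute.

**Definition 1.**

1. A *step function* is a function $y$ on $[0,1)$ that is constant on each part of a finite partition into intervals $[a,b)$. Its *mean* is $\int_0^1y(t)\,dt$. It *switches* at each point where its value changes.
2. A *picture* of $x$ is a step function $y:[0,1)\to\mathcal F$ with mean $x$. Its sets are $S_i=\{t:y_i(t)=1\}$.
3. $\mathcal F$ is *$c$-drawable* if every point of $Conv(\mathcal F)$ has a picture in which each coordinate switches at most $c$ times.
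4. A *face* of $\mathcal F$ is the vertex set of a nonempty face of $Conv(\mathcal F)$. For weights $w\ge0$ and faces $G\supseteq G'$, let
$$\delta_w(G,G')=\max_{y\in G}\ \min_{y'\in G'}\ \sum_iw_i|y_i-y_i'|.$$
5. Let $\beta(\mathcal F)$ be the maximum of $\sum_{t=1}^T\delta_w(G_{t-1},G_t)$ over all $w\geq 0$ with $\sum_iw_i=1$ and all chains of faces $G_0\supsetneq\dots\supsetneq G_T$.

**Remark 2.** The sets of a picture are exactly those sought in [8]: they have measures $x_i$, and their membership pattern is always in $\mathcal F$. If $y_i$ switches $c$ times, then $S_i$ consists of at least $c/2$ and at most $c/2+1$ intervals. By the triangle inequality, refining a chain cannot decrease its sum. To bound $\beta$ we may therefore assume that $G_0=\mathcal F$ and that each $G_t$ is a facet of $G_{t-1}$.

The next lemma combines the usual proof of Carathéodory's theorem with the reweighting idea that Chazelle and Welzl [3] used for spanning paths of low crossing number.

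**Lemma 3.** *$\mathcal F$ is $(2\beta(\mathcal F)+1)\ln(2n)$-drawable.*

**Proof.** Write $\beta=\beta(\mathcal F)$. If $\beta=0$, then $\mathcal F$ is a single point, so assume $\beta>0$ and put $\eta=1/(2\beta)$. Given $x^0\in Conv(\mathcal F)$, let $G_0$ be the smallest face whose hull contains $x^0$, and pick $y^0\in G_0$.

Suppose that $x^t,G_t,y^t$ have been chosen. Let $c_i^t$ count the changes of coordinate $i$ along $y^0,\dots,y^t$, and put $w_i^t=(1+\eta)^{c_i^t}$. If $|G_t|=1$, stop and set $T=t$. Otherwise, extend the ray from $y^t$ through $x^t$ to its last point $x^{t+1}$ in $Conv(G_t)$. Let $G_{t+1}\subsetneq G_t$ be the smallest face whose hull contains $x^{t+1}$. Choose $y^{t+1}\in G_{t+1}$ nearest to $y^t$ for the weights $w^t$.

Then $x^0$ is a convex combination of $y^0,\dots,y^T$. Laying out these points in order gives a picture in which coordinate $i$ switches $c_i^T$ times. Let $\Phi=\sum_iw_i^T$. Since $w^t\le w^T$,
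$$\Phi-n=\eta\sum_{t<T}\sum_iw_i^t|y_i^t-y_i^{t+1}|\le\eta\sum_{t<T}\delta_{w^T}(G_t,G_{t+1})\le\eta\beta\Phi=\Phi/2 .$$
Hence $(1+\eta)^{c_i^T}\le\Phi\le2n$. The lemma follows from $\ln(1+\eta)\ge\eta/(1+\eta)=1/(2\beta+1)$. ■

This gives a quantitative form of Zuckerberg's theorem.

**Theorem 4.** *A point $x$ belongs to $Conv(\mathcal F)$ if and only if it has a picture in which each set is a union of at most $(\beta(\mathcal F)+\frac12)\ln(2n)+1$ intervals.*

**Proof.** The mean of a picture is a convex combination of points of $\mathcal F$. The converse follows from Lemma 3 and Remark 2. ■

## 3. Matroid intersection

We identify sets with their incidence vectors. Let $M_1,M_2$ be matroids on $E$ with rank functions $r_1,r_2$. We call them a *pair* if they have a common base, and we write $\rho$ for its size. We use three classical facts.

* **(F1)** For any two matroids, the largest common independent set has size $\min_X\,(r_1(X)+r_2(E\setminus X))$ [5].
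* **(F2)** The convex hull of the common bases of a pair is given by $x(E)=\rho$ and $x(U)\le r_j(U)$ for $U\subseteq E$, $j=1,2$ [5].
* **(F3)** If a common base $B$ minimizes an integer cost $c$, then $c=c_1+c_2$ for integer vectors such that $B$ is a base of minimum $c_j$-cost in $M_j$, $j=1,2$ [6].

**Definition 5.**

1. The *cut function* of a pair is $f(X)=r_1(X)+r_2(E\setminus X)-\rho$. It is nonnegative and submodular.
2. For $P\subseteq R\subseteq E$, let $f^R(P)=\min\{f(X):X\cap R=P\}$.
3. To *split* $M_j$ at $U$ is to replace it by $M_j|U\oplus M_j/U$. The surviving bases are those with $|B\cap U|=r_j(U)$. We only allow splits in which some common base survives. The *deficiency* of the split is the maximum of $r_j(U)-|B\cap U|$ over the common bases $B$ before the split.
4. For a common base $B$ and $i\notin B$, let $C_j(i)$ be the fundamental circuit of $i$ in $M_j$. The *exchange graph* of $B$ has an arc $i\to u$ for each $u\in B\cap C_1(i)$, and an arc $u\to i$ for each $u\in B\cap C_2(i)$.

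Our plan is to show that $f^R$ changes only a few times when $R$ is small, whereas a split that forces a long move is likely to change $f^R$ for a small random $R$.

The first step uses Lovász's generic matrices [12]. Kratsch and Wahlström [11] also use generic matrices to encode the cuts between a few terminals.

**Lemma 6.** *Let $M_1,M_2$ be representable over a field $\mathbb K$, and let $R\subseteq E$. In any sequence of splits, $f^R$ changes at most $|R|^2$ times.*

**Proof.** Let $Q_j$ be a representation of $M_j$ with $\rho$ rows. Obtain $\tilde Q_j$ by multiplying each column $i$ by a new indeterminate $z_{ji}$. By the Cauchy–Binet formula, $\tilde Q_1\tilde Q_2^{\top}$ is nonsingular. Put
$$W=\tilde Q_2^{\top}(\tilde Q_1\tilde Q_2^{\top})^{-1}\tilde Q_1 .$$
This matrix is unchanged by row operations on $Q_1$ or $Q_2$. For $P\subseteq R$ and $P'=R\setminus P$, we claim that
$$\operatorname{rank}W[P',P]=f^R(P).\tag{1}$$

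Taking a Schur complement gives
$$\rho+\operatorname{rank}W[P',P]=\operatorname{rank}\begin{pmatrix}\tilde Q_1\tilde Q_2^{\top}&\tilde Q_1[P]\\ \tilde Q_2[P']^{\top}&0\end{pmatrix}=r_1(P)+r_2(P')+\operatorname{rank}\sum_iz_{1i}z_{2i}a_ib_i^{\top}.$$
Here $a_i$ is column $i$ of $Q_1$ modulo the span of the columns $P$, and $b_i$ is column $i$ of $Q_2$ modulo the span of the columns $P'$. By Cauchy–Binet, the last rank is the largest size of an index set on which both the $a_i$ and the $b_i$ are independent. By (F1), the right side therefore equals
$$\min_X\,\big(r_1(X\cup P)+r_2((E\setminus X)\cup P')\big).$$
This minimum is attained with $X\cap R=P$, which proves (1).

Let $\mathfrak p$ be the prime ideal of polynomial relations over $\mathbb K$ among the $|R|^2$ entries of $W[R,R]$. Suppose that $M_1$ is split at $U$; the case of $M_2$ is symmetric. After row operations, with the columns $U$ first, we have $Q_1=Q(1)$, where
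$$Q(\tau)=\begin{pmatrix}Q_{11}&\tau Q_{12}\\0&Q_{22}\end{pmatrix}$$
and $Q_{11}$ has full row rank. We represent the split matroid by $Q(0)$.

Using $Q(\tau)$ in the definition of $W$ has the same effect as replacing $z_{1i}$ by $\tau z_{1i}$ for $i\notin U$. The resulting matrix thus satisfies all relations in $\mathfrak p$. We may set $\tau=0$, because a common base survives and so the inverted matrix stays nonsingular. Hence a split can only enlarge $\mathfrak p$.

By (1), the enlargement is strict when $f^R$ changes. A chain of prime ideals in a polynomial ring in $|R|^2$ variables over a field has at most $|R|^2$ strict inclusions. ■

The next two lemmas hold for arbitrary matroids. In both, $N=|E|$, $h$ is a positive integer, and $R$ contains each element independently with probability $q$. The rank estimate in the first is in the spirit of Karger's matroid sampling [10].

**Lemma 7.** *Let $B$ be a common base, and let $\pi:E\to\mathbb Z$ increase by at most $1$ along each arc of its exchange graph. Put $P=R\cap\{\pi\le0\}$. With probability at least $1-2N(1-q)^h$, the minimum defining $f^R(P)$ is attained by a set $X$ with*
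$$\{\pi\le1-h\}\subseteq X\subseteq\{\pi\le h-1\}.\tag{2}$$

**Proof.** Write $L_j=\{\pi=j\}$, and similarly $L_{<j}$, $L_{\le j}$ and so on. We first show that
$$f(X\cup L_{<j})\le f(X)\quad\text{whenever }L_j\subseteq X.\tag{3}$$
Let $X'=X\cup L_{<j}$ and $D=B\cap(X'\setminus X)$. In $M_1$, the set $L_{<j}$ is spanned by $B\cap L_{\le j}\subseteq X\cup D$, so $r_1(X')\le r_1(X)+|D|$. In $M_2$, the set $E\setminus X'\subseteq L_{>j}$ is spanned by $B\cap L_{\ge j}$, which is disjoint from $D$. Hence $r_2(E\setminus X)\ge r_2(E\setminus X')+|D|$, and (3) follows.

For $Y\subseteq L_{\le0}$, define $g(Y)=\min\{f(X):Y\subseteq X\subseteq L_{\le0}\}$. This function is integral, monotone and submodular, with $g(\emptyset)=0$ and $g(\{i\})\le f(\{i\})\le1$. It is therefore a matroid rank function. By (3), $L_j$ spans $L_{\le j}$ in this matroid for every $j\le0$.

Reveal $R$ on $L_0,L_{-1},\dots,L_{1-h}$, in that order. Let $d_j$ be the $g$-rank of $L_j$ modulo $R\cap(L_j\cup\dots\cup L_0)$, and put $d_1=N$. Just before $L_j$ is revealed, its rank modulo the elements already sampled is at most $d_{j+1}$. Fix a basis of $L_j$ in this contraction. Then $d_j$ is at most the number of basis elements missed by $R$, so
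$$\mathbb E\,d_j\le(1-q)\,\mathbb E\,d_{j+1}.$$
Thus $d_{1-h}=0$ except with probability at most $N(1-q)^h$. When $d_{1-h}=0$, the set $P$ spans $L_{\le1-h}$. Some minimizer $X_1$ of $f$ over $P\subseteq X\subseteq L_{\le0}$ then contains $L_{\le1-h}$.

Now exchange the two matroids, replace $\pi$ by $1-\pi$, and take complements. With the same bound on the failure probability, some minimizer $X_2$ of $f$ over $L_{\le0}\subseteq X\subseteq E\setminus(R\setminus P)$ avoids $L_{\ge h}$.

Let $X_0$ attain $f^R(P)$. Since $f(X_0\cap X_1)\ge f(X_1)$, submodularity shows that $X_0\cup X_1$ also attains it. Since $f(X_0\cup X_1\cup X_2)\ge f(X_2)$, so does $(X_0\cup X_1)\cap X_2$. This last set satisfies (2). ■

**Lemma 8.** *Consider a split of deficiency $k$. Suppose that some common base $B_0$ is at Hamming distance more than $4hk$ from every surviving common base. Then the split changes $f^R$ with probability at least $1-2N(1-q)^h$.*

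**Proof.** Say that $M_1$ is split at $U$, and let $f'$ be the new cut function. Choose a common base $B$ of the original pair minimizing
$$|B\triangle B_0|+4h\,(r_1(U)-|B\cap U|).$$
The value at $B_0$ is at most $4hk$, so $B$ does not survive. Up to a constant, this objective is linear, with costs $c(i)=\pm1-4h\mathbf 1_U(i)$. Take $c_1,c_2$ from (F3) and put $p=-c_2$. For $i\notin B$ and $u\in B\cap C_j(i)$ we have $c_j(u)\le c_j(i)$. Consequently,
$$\begin{aligned}p(u)&\le p(i)+2-4h(\mathbf 1_U(i)-\mathbf 1_U(u))&&\text{if }u\in B\cap C_1(i),\\ p(i)&\le p(u)&&\text{if }u\in B\cap C_2(i).\end{aligned}\tag{4}$$

Let $U_0$ consist of the elements of $U$ spanned by $B\cap U$ in $M_1$. As $B$ does not survive, $U_0\ne U$. Choose $s\in U\setminus U_0$ with $p(s)$ least, and add a constant to $p$ so that $p(s)=2h$. Put $\pi=\lceil p/2\rceil$ and $D=C_1(s)\setminus U$.

The set $D$ is a nonempty subset of $B$. It is independent in $M_1/U_0$ and dependent in $M_1/U$. We have $\pi\ge h$ on $U\setminus U_0$, and (4) gives $\pi\le1-h$ on $D$.

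Consider the auxiliary pair obtained by splitting $M_1$ at $U_0$ instead of $U$. Its cut function satisfies $f_*\le f$, and $B$ is a common base. Its exchange arcs are among the original ones, and none of the arcs from its first matroid leads from outside $U$ into $U$. By (4), $\pi$ increases by at most $1$ along every arc.

Apply Lemma 7 to the auxiliary pair. With the stated probability, $f_*^R(P)$ is attained by a set $X$ satisfying (2). Then $X\cap U\subseteq U_0$ and $D\subseteq X$, so
$$f_*(X)-f'(X)=r_{M_1/U_0}(X\setminus U)-r_{M_1/U}(X\setminus U)>0.$$
For the inequality, extend $D$ to a basis of $X\setminus U$ in $M_1/U_0$. In $M_1/U$ this set still spans $X\setminus U$, but is dependent. It follows that
$$f^R(P)\ge f_*^R(P)=f_*(X)>f'(X)\ge (f')^R(P).\qquad■$$

A *partition matroid* is a direct sum of uniform matroids. It is representable over $\mathbb Q$.

**Lemma 9.** *Let $\mathcal F$ be the set of common bases of two matroids on $n$ elements that are representable over a common field. Then $\beta(\mathcal F)=O((n\log n)^{2/3})$. If both are partition matroids, then $\beta(\mathcal F)=O(\sqrt n\log n)$.*

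**Proof.** Fix weights $w$ of sum $1$ and a chain as in Remark 2. It has at most $n$ steps. Write $\delta_t=\delta_w(G_{t-1},G_t)\le1$.

We first realize the chain by splits. For each matroid, maintain a partition of $E$ into blocks that are direct summands, starting with the single block $E$. By (F2), the facet $G_t$ of $G_{t-1}$ is defined by an inequality $x(U)\le r_j(U)$ of the current pair. This inequality is the sum of the corresponding inequalities within the blocks. We may therefore take $U$ to be a proper nonempty subset of one block $C$.

Splitting at $U$ produces $G_t$ and divides $C$ into two blocks. All bases meet $C$ in the same number of elements, so the deficiency satisfies
$$1\le k_t\le\min(|U|,|C\setminus U|).\tag{5}$$

Next we remove the weights. Replace each element $i$ by elements $i_0,\dots,i_{2m}$, where $m=\lceil nw_i\rceil$.

* In $M_1$, let $i_0$ take the role of $i$, and add $\{i_1,i_2\},\dots,\{i_{2m-1},i_{2m}\}$ as uniform summands of rank one.
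* In $M_2$, let $i_{2m}$ take the role of $i$, and likewise add $\{i_0,i_1\},\dots,\{i_{2m-2},i_{2m-1}\}$.

The new common bases correspond to the old ones, with $y_i$ replaced by $(y_i,1-y_i,\dots,y_i)$. Splits correspond and have the same deficiencies, and representability is preserved. There are now $N\le5n$ elements, and Hamming distances are at least $n$ times the old weighted distances.

For an integer $1\le h\le n$, take $q=\min(1,\ln(4N)/h)$. By Lemma 8, each step with $n\delta_t>4hk_t$ changes $f^R$ with probability at least $1/2$. By Lemma 6, the number of these steps is at most
$$2\,\mathbb E|R|^2\le2(q^2N^2+qN)=O\big((n\log n/h)^2\big).$$
The $j$th largest ratio $\delta_t/k_t$ is therefore $O(\log n/\sqrt j+1/n)$, which is $O(\log n/\sqrt j)$. For every set $I$ of steps we obtain
$$\sum_{t\in I}\delta_t/k_t=O\big(\sqrt{|I|}\log n\big).\tag{6}$$

Fix $\kappa\geq1$. In each of the two partitions, the divisions leaving both parts of size at least $\kappa$ are the branching nodes of a binary tree whose leaves are disjoint sets of size at least $\kappa$. By (5), at most $2n/\kappa$ steps have $k_t\ge\kappa$. By (6), the steps with $\kappa\le k_t<2\kappa$ contribute
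$$O\big(\min\{n/\kappa,\ \sqrt{n\kappa}\,\log n\}\big)$$
to $\sum_t\delta_t$. Sum over powers of two, using the second estimate for $\kappa\le n^{1/3}/\log^{2/3}n$ and the first for larger $\kappa$. The total is $O((n\log n)^{2/3})$.

For partition matroids, the polytope is given by equations and the bounds $0\le x_i\le1$. Every step can then be realized by a split at $\{i\}$ or $E\setminus\{i\}$, which has deficiency $1$. The proof of (6) applies to these splits and gives $O(\sqrt n\log n)$. ■

**Theorem 10.** *Let $\mathcal F$ be the set of common bases, or of common independent sets, of two matroids on $n$ elements that are representable over a common field. Then $x\in Conv(\mathcal F)$ if and only if $x$ has a picture with $O(n^{2/3}\log^{5/3}n)$ intervals per set.*

**Proof.** For common bases, combine Theorem 4 and Lemma 9. For common independent sets, add the same $n$ new elements to both matroids as coloops, and truncate both to rank $n$. The new matroids are representable over a common extension field, and their common bases project onto $\mathcal F$. ■

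## 4. Totally unimodular formulations

We will break a totally unimodular system into pieces using Seymour's decomposition, as Aprile and Fiorini [1] do for extended formulations. The pictures of the pieces must then be joined without accumulating too many switches. The next lemma does this. It starts from the classical gluing of probability laws along a tree [17].

**Lemma 11.** *Let $\mathcal T$ be a tree with $m$ nodes, and let $c\ge1$. Give each node $\nu$ an index set $E_\nu$ and a $c$-drawable set $\mathcal F_\nu\subseteq\{0,1\}^{E_\nu}$. Suppose that only adjacent nodes share indices, and that they share at most three. Suppose also that, for each edge $\nu\nu'$, the restrictions of the points of $\mathcal F_\nu$ and $\mathcal F_{\nu'}$ to the shared indices together form an affinely independent set.*

*If $x|E_\nu\in Conv(\mathcal F_\nu)$ for all $\nu$, then $x$ is the mean of a step function $y$ with $y(t)|E_\nu\in\mathcal F_\nu$ for all $t$ and $\nu$, in which each coordinate switches $O(c\log(2m))$ times.*

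**Proof.** Call the restriction to the indices shared along an edge the *state* of that edge. It has at most four values, and by affine independence its law is determined by its mean.

Express each $x|E_\nu$ as the mean of a random point of $\mathcal F_\nu$. The laws at adjacent nodes induce the same law on their common edge. Sampling conditionally outward from a root therefore gives a random vector $Y$ with mean $x$ and with $Y_\nu:=Y|E_\nu\in\mathcal F_\nu$ for all $\nu$.

We process subtrees recursively, starting with $\mathcal T$. Each subtree $\mathcal T'$ will have at most two *boundary edges*, meaning edges of $\mathcal T$ that leave it. Their joint state will already be given as a step function $g$, with the same law as under $Y$. Let $s$ be the number of switches of $g$.

If $\mathcal T'$ has at most one boundary edge, let $\nu$ be a centroid of $\mathcal T'$. Otherwise, take the path in $\mathcal T'$ joining the ends of the two boundary edges, and let $\nu$ be the node of this path nearest to a centroid. Every component of $\mathcal T'-\nu$ has at most two boundary edges. A component with more than $|\mathcal T'|/2$ nodes has just one, and so is halved at the next level. The recursion thus has depth $O(\log(2m))$.

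Let $J$ consist of the boundary edges of $\mathcal T'$, together with the edges joining $\nu$ to the components that meet them. Then $|J|\le4$, so the joint state $\sigma$ of $J$ has at most $256$ values. For each value of positive probability, take a picture of $\mathbb E[Y_\nu\mid\sigma]$ with at most $c$ switches per coordinate, and rescale it to length $\Pr[\sigma]$. This piece agrees with $\sigma$ on their common coordinates, because its mean there is $0$ or $1$.

For each value $\gamma$ of $g$, concatenate the pieces for those $\sigma$ that extend $\gamma$. Their total length is the measure of $\{g=\gamma\}$. Lay them along this set from left to right. This defines $\sigma(t)$, with the correct law, and $y(t)|E_\nu$, with mean $x|E_\nu$.

Consider the tuple formed by $\sigma(t)$ and up to three coordinates of $y(t)|E_\nu$. It can switch only at a switch of $g$, between two pieces, or at a switch within a piece. It therefore switches at most $s+256(1+3c)$ times.

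The boundary state of each component of $\mathcal T'-\nu$ is a function of such a tuple. It also has the correct law: either both boundary edges lie in $J$, or there is a single boundary edge and its state has the correct mean. We may therefore recurse. Each level adds $O(c)$ switches. ■

We use the decomposition theorem in the following form. A *cycle* of a binary matroid is a disjoint union of circuits, and a *cocycle* is a binary vector orthogonal to all cycles.

**Theorem 12** (Seymour [14]; for the tree form see [4, 1]). *For every regular matroid $M$ on $E$ there is a tree, of size polynomial in $|E|$, with a regular matroid $M_\nu$ on a set $E_\nu$ at each node, such that:*

1. *Each $M_\nu$ is graphic, cographic, or of rank at most five.*
2. *Only adjacent nodes share elements. A nonempty shared set is a single element or a three-element circuit of both matroids.*
3. *$E$ consists of the unshared elements. The cycles of $M$ are the subsets of $E$ that are symmetric differences of cycles of the $M_\nu$.*

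We also use four standard facts about totally unimodular matrices [13, 15, 16].

* Such a matrix with $n$ columns has $O(n^2)$ distinct rows (Heller).
* Its row space meets every box with integer bounds in an integral polytope (Hoffman and Kruskal).
* A subspace is the row space of such a matrix if and only if each of its nonzero vectors of minimal support is a multiple of a $0,\pm1$ vector (Tutte).
* Two such matrices representing the same matroid have the same row space, up to sign changes of coordinates (Camion).

For a real vector $u$, let $\operatorname{cell}(u)=\prod_e\{\lfloor u_e\rfloor,\lceil u_e\rceil\}$.

**Theorem 13.** *Let $A$ be a totally unimodular matrix with $n$ columns. Every $x\in\mathbb R^n$ is the mean of a step function $y$ such that $(y(t),Ay(t))\in\operatorname{cell}(x,Ax)$ for all $t$, and each coordinate of $(y,Ay)$ switches $O(\sqrt n\log^3n)$ times.*

*In particular, let $b$ be integral and $\mathcal F=\{y\in\{0,1\}^n:Ay\le b\}$. Then $x\in Conv(\mathcal F)$ if and only if $x$ has a picture with $O(\sqrt n\log^3n)$ intervals per set.*

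**Proof.** Delete repeated rows of $A$. The space $V=\{(x,Ax):x\in\mathbb R^n\}$ is the row space of $(I\ \ A^{\top})$. This matrix represents a regular matroid $M$ of rank $n$ on a set $E$ of size $O(n^2)$. Apply Theorem 12 to $M$.

*Step 1: normalizing the pieces.* Let $\hat C$ be the space of binary vectors on $\bigcup_\nu E_\nu$ whose restriction to each $E_\nu$ is a cocycle of $M_\nu$. Taking orthogonal complements in part 3 of Theorem 12 shows that the projection of $\hat C$ to $E$ is the cocycle space of $M$.

Choose a maximal set $Z$ of shared elements such that the vectors of $\hat C$ vanishing on $Z$ still have this projection. Contract $Z$ in all the pieces, which preserves their types, and redefine $\hat C$ accordingly. The projection is now injective, since otherwise any element in the support of a kernel vector could be added to $Z$. Hence $\dim\hat C=n$.

By maximality, no shared element is a loop in either of its matroids. Each nonempty shared set is therefore a single nonloop, or a circuit of size two or three in both matroids.

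Let $V_\nu$ be the row space of a totally unimodular representation of $M_\nu$. For a graphic piece take the space of potential differences of a directed graph, and for a cographic piece take the space of circulations. Change column signs so that the coordinates on each shared circuit sum to zero. This is possible because the shared sets at a node are disjoint. Put
$$\hat V=\{u:\ u|E_\nu\in V_\nu\text{ for all }\nu\}.$$

Adjacent spaces have the same projection to their shared set. Every vector of $V_\nu$ therefore extends to $\hat V$. Moreover, $\dim\hat V$ is the sum of the ranks of the pieces minus the sum of the ranks of the shared sets. The same count applies to $\hat C$. Thus $\dim\hat V=n$, and $\dim V_\nu\le n$ for all $\nu$.

*Step 2: drawing the pieces.* Fix $u\in\hat V$ and put $\mathcal F_\nu=V_\nu\cap\operatorname{cell}(u|E_\nu)$. By the Hoffman–Kruskal theorem, $u|E_\nu\in Conv(\mathcal F_\nu)$. We regard $\mathcal F_\nu$ as a 0/1 set by subtracting $\lfloor u\rfloor$. We claim that it is $O(\sqrt n\log^2n)$-drawable.

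If the rank is at most five, Carathéodory's theorem gives at most five switches.

If the piece is graphic, a point of $Conv(\mathcal F_\nu)$ has coordinates $\phi_j-\phi_i$ for some potential $\phi$. The functions $\lfloor\phi_j+t\rfloor-\lfloor\phi_i+t\rfloor$ form a picture with at most two switches per coordinate.

If the piece is cographic, repeatedly delete nodes of degree one from its graph and suppress nodes of degree two. This discards only coordinates that vanish or that repeat others up to sign. It leaves at most $3\dim V_\nu\le3n$ arcs. After constant coordinates are also discarded, $\mathcal F_\nu$ consists of the 0/1 arc vectors with a prescribed net inflow at each node.

Encode such a vector by selecting the head end of each arc with value $1$ and the tail end of each arc with value $0$. The conditions become that one end is selected on each arc, and that a prescribed number of ends is selected at each node. These selections are the common bases of two partition matroids on at most $6n$ elements. Lemmas 3 and 9 prove the claim.

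On a shared circuit, the possible states are 0/1 vectors of length at most three with a fixed sum, so they are affinely independent. The two states of a single element are also affinely independent. By Lemma 11, $u$ is the mean of a step function into $\hat V\cap\operatorname{cell}(u)$ with $O(\sqrt n\log^3n)$ switches per coordinate.

*Step 3: returning to $V$.* Apply Step 2 to a nonzero $u\in\hat V$ of minimal support, scaled so that $\|u\|_\infty\le1$. Some value of the step function is a nonzero $0,\pm1$ vector of $\hat V$ supported within the support of $u$. By minimality, it is proportional to $u$. By Tutte's criterion, $\hat V$ is the row space of a totally unimodular matrix with $n$ rows.

Modulo $2$ these rows remain independent. They lie in $\hat C$, because integer vectors of $V_\nu$ reduce to cocycles of $M_\nu$. They therefore span $\hat C$, so the columns indexed by $E$ represent $M$. By Camion's theorem, the projection of $\hat V$ to $E$ is $V$, up to sign changes of coordinates.

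Sign changes preserve cells and numbers of switches. Lifting $(x,Ax)$ to $\hat V$ and applying Step 2 thus proves the first assertion.

Finally, if $x\in Conv(\mathcal F)$, then $y(t)\in\{0,1\}^n$ and $Ay(t)\le\lceil Ax\rceil\le b$, so $y$ is a picture. The converse holds as in Theorem 4. ■

## 5. Lower bounds

If $\mathcal F$ is affinely independent, every picture of its barycenter must visit all points of $\mathcal F$. This observation gives the following bounds.

**Proposition 14.**

1. *If $\mathcal F$ is affinely independent and its barycenter has a picture with at most $K$ intervals per set, then $\beta(\mathcal F)\le2K(1+\ln n)$. Thus Theorem 4 is optimal for such sets up to a factor $O(\log^2n)$.*
2. *Let $k\ge2$ and $n=k^2+2k$. There is a set $\mathcal F$, covered by both Theorem 10 and Theorem 13, whose barycenter requires at least $k/2$ intervals in some set.*
3. *If a Hadamard matrix of order $m\ge4$ exists, then $m/4$ intervals can be necessary with $n=m-1$. They can also be necessary for the stable sets of a perfect graph on $2m-1$ nodes.*

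**Proof.** 1. Fix weights of sum $1$ and a chain of faces. For each step choose a point attaining $\delta_w(G_{t-1},G_t)$, and also choose a point of the last face. If $j$ steps have $\delta_w\ge\varepsilon$, we obtain $j+1$ points at pairwise weighted distance at least $\varepsilon$. The picture visits all of them and has weighted length at most $2K$, so $j\varepsilon\le2K$. The $j$th largest step is therefore at most $2K/j$. Now sum over $j\le n$.

2. For $1\le i,j\le k$, take 0/1 variables $u_i,v_j,z_{ij}$ subject to
$$u_i+\sum_jz_{ij}=1,\quad\sum_jv_j=k-1,\qquad v_j+\sum_iz_{ij}=1,\quad\sum_iu_i=k-1.$$
The first two groups of equations describe the bases of one partition matroid, and the last two describe those of another. The constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular.

There are $k^2$ affinely independent solutions, one for each choice of the unique nonzero $z_{ij}$. Moving between two solutions switches at least two of the $2k$ coordinates $u_i,v_j$. One of these coordinates therefore switches at least $\lceil(k^2-1)/k\rceil=k$ times.

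3. Normalize the Hadamard matrix so that one column is constant, delete that column, and replace $-1$ by $0$. The rows of the resulting matrix $H$ are affinely independent, and any two differ in $m/2$ places. A picture of their barycenter has at least $(m-1)m/2$ switches among $m-1$ coordinates. Some set thus has at least $m/4$ intervals.

For the last assertion, take a clique $c_1,\dots,c_m$ and a stable set $s_1,\dots,s_{m-1}$, and join $c_j$ to $s_i$ when $H_{ji}=0$. This is a split graph, and hence is perfect. Let $x$ be the average of the stable sets $\{c_j\}\cup\{s_i:H_{ji}=1\}$.

In any picture of $x$, the sets of the $c_j$ partition $[0,1)$. The set of $s_i$ lies in the union of the parts with $H_{ji}=1$ and has the same measure, so it equals that union. The coordinates $s_i$ therefore form a picture of the barycenter of the rows of $H$. ■

We have not determined whether the exponent $2/3$ in Theorem 10 can be lowered to $1/2$, or whether representability, which enters only through Lemma 6, can be dropped.
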